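# TideTree: A Local Self-Adjusting Tree with Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-adjusting binary trees in which each node stores up to $c$ items, requests are routed from the root by local decisions, and moving an item across an edge costs one unit. The best competitive ratio previously stated for this problem is 43, for SeedTree. We present *TideTree*, a randomized algorithm, and analyze it against an oblivious adversary. If an access pays for every node it visits, including the root, TideTree is $3.7$-competitive for every $c$. Its expected cost on $m$ requests is at most $\frac95\mathrm{OPT}+O(m\log(2+\mathrm{OPT}/m))$. With nodes $O(1/\varepsilon)$ times larger than those of the optimum, it is $(\frac95+\varepsilon)$-competitive. No online algorithm can improve the constant $\frac95$ in either statement.

If accesses to the root are free and capacities are equal, we show that the optimal ratio lies between $\frac32H_c$ and $3H_c+5.4$, where $H_c$ is the $c$-th harmonic number. Finally, randomization is necessary: for fixed $c$ and $n$ items, deterministic algorithms that route along a single downward path with polylogarithmic routing tables have ratio $\Omega(\log n/\log\log n)$.

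## I. Introduction

A self-adjusting tree moves items toward its root so that later requests to them become cheaper. Moves have a price and future requests are unknown, so the tree must decide online which moves are worthwhile. Such trees are building blocks of demand-aware networks [1], [2]. There it is also important that routing be *local*: a node should forward a request without consulting a map of the whole tree.

We work in the model of Pourdamghani, Avin, Sama and Schmid [1]. Every node of a binary tree holds up to $c$ items, a request costs the level of its item, and moving an item across an edge costs one. Their algorithm SeedTree confines each item to a path given by a random address. Their main theorem states that SeedTree is dynamically optimal for every $c$, and its proof gives the ratio 43. They leave deterministic variants as an open direction.

One detail of the cost function matters. In [1] an access to the root is free, whereas in [3] it costs one. We show that with a free root, no algorithm has a ratio independent of $c$, so the constant 43 cannot hold for all capacities under that convention. We therefore treat both conventions.

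Our main contribution is TideTree, a randomized local tree. Against an oblivious adversary, we prove the following.

- **A smaller ratio.** With a charged root, TideTree is $3.7$-competitive for every $c$ (Theorem 1). With a free root, a variant is $(3H_c+5.4)$-competitive (Theorem 2), and no algorithm beats $\frac32H_c$ (Theorem 3). This upper bound is below 16 for the capacities $c\le16$ evaluated in [1], and below 43 for all $c\le10^5$.
- **The optimal leading constant.** Under both conventions, the guarantee of TideTree tends to $\frac95$ as the optimal cost per request grows. If its nodes have capacity $b\ge2c$ while those of the optimum have capacity $c$, its ratio is at most $\frac95(1+4c/b)$ on every sequence. The constant $\frac95$ is optimal even among algorithms with global routing (Theorems 1 and 3).
- **No deterministic counterpart.** For fixed $c$, a charged root and polylogarithmic routing tables, the optimal ratio of deterministic local trees is $\Theta(\log n/\log\log n)$. The lower bound also holds with a free root (Theorem 4).

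TideTree keeps the random addresses of SeedTree but changes the reconfiguration rule. A biased coin decides whether an item is ranked by its last or its second-to-last request, and one threshold per node turns this ranking into a placement. For the right bias, the contribution of the last request cancels from the expected cost. What remains is a working set that reaches two requests back, which we compare directly with the optimum.

We define the model in §II and analyze TideTree in §III. The free root is handled in §IV and the lower bounds in §V. We discuss related work in §VI and conclude in §VII.

## II. Model and Preliminaries

**Items and nodes.** Items $v_1,\dots,v_n$ are stored in an unbounded complete binary tree whose root has depth 0. The *level* of an item is the depth of its node. A node holds at most $c$ items. As in [1], an item may pass through a full node during a reconfiguration. Where stated, the online algorithm has a capacity $b\ge c$; otherwise $b=c$. Logarithms are binary, and $H_c=\sum_{i=1}^c1/i$.

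**Requests and costs.** A sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of items is requested online. An algorithm pays the level of $\sigma_t$ and may then move items, paying one per item and edge. Its total cost is $C_{ALG}$. This is the *free-root* cost. The *charged-root* cost is $C^+_{ALG}=C_{ALG}+m$. The offline optimum $OPT$ has capacity $c$ and no routing restriction.

**Initial placement.** $OPT$ starts from the *packed* placement, which fills the levels from the top in the order $v_1,\dots,v_n$. As in [1], the online algorithm starts from a pre-filled tree. Ours is built from the same order. Other starting placements change the costs only by terms independent of $\sigma$.

**Definition 1 (Competitive ratio).** $ALG$ is *$\rho$-competitive for $C$* if $E[C_{ALG}]\le\rho\,C_{OPT}+a$ for every fixed $\sigma$, where $a$ is independent of $\sigma$. It is *strictly* $\rho$-competitive if $a=0$. The definitions for $C^+$ are the same.

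**Definition 2 (Local routing).** An algorithm is *local with $r$-bit tables* if every node has an $r$-bit table and a fixed function that maps its table and a requested item to one of its children. These choices define a downward path for each item, and the item must be stored on that path. Tables may be rewritten for free. All changing information used for forwarding counts toward the table.

SeedTree and our algorithms forward by a fixed address bit, so they have $r=0$.

**Cuts.** *Cut $h$* separates the levels $0,\dots,h$, which are *above* it, from the deeper levels. $OPT$ stores at most $K_h=c(2^{h+1}-1)$ items above cut $h$.

Let $P_i$ be the placement in which $OPT$ serves request $i$. There are three kinds of *events at cut $h$ and time $i$*:

- request $i$ is served below the cut;
- an item is below the cut in $P_i$ and above it in $P_{i+1}$;
- an item is above the cut in $P_i$ and below it in $P_{i+1}$.

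Let $A_h,U_h,D_h$ be their respective total numbers, and let $C_h=A_h+U_h+D_h$. The packed placement has as many items as possible above every cut, so $U_h\le D_h$. Hence

$$
\sum_{h\ge0}C_h\le C_{OPT},\qquad A_h+2U_h\le C_h. \tag{1}
$$

## III. Online TideTree

Every item $v$ has an independent, uniformly random binary address. It defines a path $s_0(v),s_1(v),\dots$ from the root, along which requests to $v$ are forwarded.

The item carries a *stamp* $\tau(v)$ and the time $\mathrm{last}(v)$ of its latest request. Initially $\tau(v_i)=\mathrm{last}(v_i)=-i$. Every node $s$ keeps a *mark* $\theta(s)\in\mathbb Z\cup\{-\infty\}$ and admits only items whose stamp is at least its mark. For an integer $x$, put

$$
\lambda(v,x)=\min\{j:\theta(s_j(v))\le x\}.
$$

> **Algorithm 1: TideTree with capacity $b$, on a request to $v$ at time $t$**
>
> 1. *Access.* Follow the path of $v$ until $v$ is found.
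> 2. *Stamp.* Toss a coin that shows heads with probability $\frac25$. On heads set $\tau(v)\gets t$. On tails set $\tau(v)\gets\mathrm{last}(v)$. Then set $\mathrm{last}(v)\gets t$.
> 3. *Lift.* Remove $v$ from its node and call Insert$(v,s_j(v))$ with $j=\lambda(v,\tau(v))$.
>
> **Insert$(u,s)$**
>
> 1. Add $u$ to $s$. If $s$ now has $b+1$ items, remove the item $w$ with the smallest stamp.
> 2. If $s$ has $b$ items, set $\theta(s)$ to their smallest stamp.
> 3. If an item $w$ was removed, call Insert$(w,s')$, where $s'$ is the child of $s$ on the path of $w$.

Stamps are distinct, never decrease, and do not depend on the addresses. The algorithm reads and writes only at the nodes it visits.

It remains to specify the initial tree. Let $N(s,x)$ be the number of items with stamp greater than $x$ whose path contains $s$. Call a node $s$ of depth $\ell$ *crowded at $x$* if, for every $j\le\ell$, its ancestor $a_j$ of depth $j$ satisfies

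$$
N(a_j,x)\ge b(\ell-j+1).
$$

Here $a_\ell=s$. Define

$$
\Lambda(v,x)=\min_{j\ge0}\big(j+\lfloor N(s_j(v),x)/b\rfloor\big).
$$

Then $s_\ell(v)$ is crowded at $x$ exactly when $\Lambda(v,x)>\ell$.

We choose the initial marks so that $\theta(s)>x$ exactly when $s$ is crowded at $x$. Each item $v$ starts on its path at level $\lambda(v,\tau(v))=\Lambda(v,\tau(v))$.

**Theorem 1.**

*(a) Let $b=c\ge1$. For every request sequence and every integer $k\ge0$, TideTree satisfies*

$$
E[C_{ALG}]\le\frac95\Big[(1+2^{1-k})\,C_{OPT}+\big(k+2^{-k}(1-\tfrac1c)\big)m\Big]. \tag{2}
$$

*In particular, it is strictly $3.7$-competitive for $C^+$, and*

$$
E[C_{ALG}]\le\frac95\Big[C_{OPT}+m\log\big(1+C_{OPT}/m\big)+4m\Big]. \tag{3}
$$

*(b) If $b\ge2c$, TideTree is strictly $\frac95(1+4c/b)$-competitive for both $C$ and $C^+$.*

The proof takes four lemmas and closes this section. The first lemma bounds the level of an item in terms of the items with larger stamps.

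**Lemma 1.** *For all addresses and coin outcomes, the following hold initially and after every request.*

1. *Each item $v$ is stored on its path at level $\lambda(v,\tau(v))$.*
2. *If $\theta(s)>x$, then $s$ is crowded at $x$.*
3. *The mark of a node is at most the mark of its parent.*
4. *A node has at most $b$ items. If it has exactly $b$, its mark is their smallest stamp.*

*Consequently, the level of $v$ is at most $\Lambda(v,\tau(v))$. Moreover, marks never decrease, and Insert$(u,s)$ never removes $u$ itself.*

*Proof.* We first show the following claim.

$(*)$ *Suppose $s$ contains $b$ items with stamps greater than $x$. If $s$ has a parent, suppose that the parent satisfies property 2 and that its mark exceeds these stamps. Then $s$ is crowded at $x$.*

Let $\ell$ be the depth of $s$ and let $y$ be the largest of the $b$ stamps. The parent, if there is one, is crowded at $y$. Thus $N(a_j,y)\ge b(\ell-j)$ for all $j\le\ell$, the case $j=\ell$ being trivial. The $b$ items have stamps in $(x,y]$, and their paths contain every $a_j$. Adding them proves $(*)$.

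Initially, properties 1 and 2 hold by construction. Property 3 holds because the parent of a crowded node is crowded. By $(*)$ and the choice of marks, a node $s$ has at most $b-1$ items with stamp greater than $\theta(s)$. Its stamps are distinct and at least $\theta(s)$, so property 4 follows.

Now consider a request to $v$. Raising its stamp and removing it preserves the properties for all nodes and all other items. Consider a call Insert$(u,s)$ in which $s$ is the first node on the path of $u$ with mark at most $\tau(u)$. The first call has this form.

All items in $s$, including $u$, have stamps at least $\theta(s)$ and below the mark of the parent. A new mark is one of these stamps, so it does not decrease and property 3 is preserved. Property 2 follows from $(*)$. Property 4 is explicit in the procedure, and property 1 holds for all items that remain stored.

If an item $w$ is removed, then $s$ was full. By property 4, $\tau(w)$ is the old mark of $s$ and $w\ne u$. The new mark exceeds $\tau(w)$, and by property 3 the mark of the child is at most $\tau(w)$. The recursive call therefore has the required form. The recursion ends because each recursive call leaves a full node behind on a new level.

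Finally, if $v$ has level $\ell\ge1$, then $s_{\ell-1}(v)$ is crowded at $\tau(v)$. Hence $\Lambda(v,\tau(v))\ge\ell$. ∎

Fix a request $t$ and let $v=\sigma_t$. Let $t'$ and $t''$ be the times of the last and second-to-last requests to $v$ before $t$. A missing time is replaced by the initial stamp of $v$. Evaluated just before request $t$, let

- $\mu_t=\lambda(v,t')$;
- $Z_t$ be the set of items other than $v$ with stamp greater than $t''$;
- $N_{t,j}$ be the number of items in $Z_t$ whose path contains $s_j(v)$;
- $\Lambda_t=\min_{j\ge0}(j+\lfloor N_{t,j}/b\rfloor)$.

The set $Z_t$ is determined by the coins of the other items. Given $Z_t$, the variable $N_{t,j}$ is binomial with parameters $|Z_t|$ and $2^{-j}$.

Marks do depend on earlier coins of $v$. The next lemma shows that the latest of these coins nevertheless has no effect on $\mu_t$.

**Lemma 2.** *Let $t'\ge1$. With the addresses and all other coins fixed, $\mu_t$ is the same for both outcomes of the coin at time $t'$.*

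*Proof.* Call an item *young* if its stamp exceeds $t'$, and *old* otherwise. The *view* consists of the young items, their stamps and positions, and the values $\max(\theta(s),t')$ for all nodes $s$. The view determines $\lambda(v,t')$.

Just after request $t'$, there are no young items and all marks are at most $t'$. The two runs therefore have the same view. Requests strictly between $t'$ and $t$ concern other items and assign the same stamps in both runs. We check that they keep the views equal.

When an old item is inserted, it stays in its node by Lemma 1. Any new mark is thus at most $t'$, and any removed item is old. The whole recursion leaves the view unchanged.

If the requested item is young after stamping, the view determines its destination. Suppose a young item arrives at a node, which then has $q$ young items.

- If $q<b$, any removed item is old and any new mark is at most $t'$.
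- If $q=b$, any removed item is old and the mark becomes the smallest young stamp in the node.
- If $q=b+1$, the young item with the smallest stamp is passed on and the mark becomes the smallest remaining stamp.

In each case, the change of the view is determined by the view and the arriving item. ∎

We can now bound the cost. Let $\ell_t$ be the level at which $\sigma_t$ is found, and let $\ell'_t\le\ell_t$ be the level to which it is lifted.

**Lemma 3.** *For every $t$, $E[3\ell_t-2\ell'_t]\le\frac95E[\Lambda_t]$. The expected sum of all levels never exceeds its initial value. Consequently,*

$$
E[C_{ALG}]\le\frac95\sum_tE[\Lambda_t].
$$

*Proof.* On heads at time $t$, the item goes to the root. On tails it goes to level $\mu_t$. Thus $E[\ell'_t]=\frac35E[\mu_t]$.

Suppose $t'\ge1$. If the coin at $t'$ was heads, then $\ell_t=\mu_t$. If it was tails, the stamp of $v$ is $t''$, and Lemma 1 gives $\ell_t\le\Lambda_t$. Neither $\Lambda_t$ nor, by Lemma 2, $\mu_t$ depends on that coin. Hence

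$$
E[\ell_t]\le\tfrac25E[\mu_t]+\tfrac35E[\Lambda_t].
$$

This also holds for the first request to $v$, where $\ell_t=\mu_t\le\Lambda_t$. In $3E[\ell_t]-2E[\ell'_t]$ the terms with $\mu_t$ cancel, which proves the first claim.

For the second claim, condition on all coins. If $v$ has the $i$-th largest stamp, the distribution of $\Lambda(v,\tau(v))$ depends only on $i$. So $E[\sum_v\Lambda(v,\tau(v))]$ is the same at all times. It bounds the expected sum of levels, with equality at the start.

The expected number of downward moves is therefore at most the expected number of upward moves. The only upward moves are the lifts, so $E[C_{ALG}]\le\sum_tE[\ell_t+2(\ell_t-\ell'_t)]$. ∎

It remains to compare the sets $Z_t$ with the optimum. The *window* of request $t$ consists of the times $i$ with $\max(t'',1)\le i<t$. Its *placements* are the corresponding $P_i$ together with $P_t$. Let $h_t$ be the largest level of $\sigma_t$ in these placements. This number is not random. For $\varepsilon>0$, define

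$$
X_t=\max(0,\,|Z_t|+1-K_{h_t}),\qquad
F_\varepsilon(t)=h_t+2\varepsilon(1-2^{-h_t})+\frac{\varepsilon\,E[X_t]}{c\,2^{h_t}}.
$$

**Lemma 4.** *For every $\varepsilon>0$, $\ \sum_tF_\varepsilon(t)\le(1+2\varepsilon)\,C_{OPT}$.*

*Proof.* A time $i$ lies in at most two windows of any given item, namely those of its first two requests after $i$.

If $h_t>h$, then either request $t$ is served below cut $h$, or $\sigma_t$ crosses the cut upward during the window. By (1),

$$
|\{t:h_t>h\}|\le A_h+2U_h\le C_h. \tag{4}
$$

Next fix $t$ and put $h=h_t$. Let $A,U,D$ count the three kinds of events at cut $h$ in the window of $t$. Let $T$ be the set of items that are above the cut in some placement of the window. Each item of $T$ is above the cut in the first placement or crosses upward, so $|T|\le K_h+U$. Using the last placement gives $|T|\le K_h+D$. Since $\sigma_t\in T\setminus Z_t$,

$$
X_t\le\tfrac12(U+D)+|Z_t\setminus T|.
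$$

An item $u\notin T$ has initial stamp at most $t''$. This is clear if $t''\ge1$. Otherwise $t''$ is the initial stamp of $\sigma_t$, and $P_1$ is a placement of the window. Every item with a larger initial stamp is no deeper than $\sigma_t$ in $P_1$ and so belongs to $T$.

Thus $u\notin T$ can belong to $Z_t$ only if it is requested in the window. If it is requested exactly once there, it also needs heads, which has probability $\frac25\le\frac12$. In all cases, $\Pr[u\in Z_t]$ is at most half the number of its requests in the window. $OPT$ serves all these requests below the cut. We obtain

$$
E[X_t]\le\tfrac12(A+U+D).
$$

A time $i$ lies in at most $2K_h$ windows with $h_t=h$, because the item of such a window is above cut $h$ in $P_i$. Therefore

$$
\sum_{t:\,h_t=h}E[X_t]\le K_hC_h. \tag{5}
$$

Finally, $h_t+2\varepsilon(1-2^{-h_t})=\sum_{h=0}^{h_t-1}(1+\varepsilon2^{-h})$ and $K_h/(c2^h)=2-2^{-h}$. By (4), (5) and (1),

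$$
\sum_tF_\varepsilon(t)\le\sum_h\big[1+\varepsilon2^{-h}+\varepsilon(2-2^{-h})\big]C_h\le(1+2\varepsilon)C_{OPT}.\qquad ∎
$$

*Proof of Theorem 1.* Fix $t$ and write $h=h_t$. Since $|Z_t|\le K_h-1+X_t$, every $j\ge0$ gives

$$
E[\Lambda_t]\le j+\frac{K_h-1+E[X_t]}{b\,2^j}. \tag{6}
$$

We also use the identity

$$
\frac{K_h-1}{c\,2^h}=2(1-2^{-h})+2^{-h}\Big(1-\frac1c\Big). \tag{7}
$$

(a) Take $j=h+k$ and $\varepsilon=2^{-k}$. By (6) and (7),

$$
E[\Lambda_t]\le F_\varepsilon(t)+k+\varepsilon(1-1/c).
$$

Lemmas 3 and 4 now give (2). With $k=1$,

$$
E[C^+_{ALG}]\le3.6\,C_{OPT}+2.7m+m\le3.7\,C^+_{OPT}.
$$

With $k=\lceil\log(1+C_{OPT}/m)\rceil$, we have $2^{1-k}C_{OPT}\le2m$ and $k+2^{-k}\le\log(1+C_{OPT}/m)+2$. This gives (3).

(b) Put $\varepsilon=2c/b$. If $h\ge1$, take $j=h$ in (6). Since $(K_h-1)/(b2^h)\le\varepsilon\le2\varepsilon(1-2^{-h})$, we get $E[\Lambda_t]\le F_\varepsilon(t)$. If $h=0$, the same bound follows from

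$$
\Lambda_t\le\Big\lfloor\frac{c-1+X_t}{b}\Big\rfloor\le\frac{X_t}{b-c+1}\le\frac{\varepsilon X_t}{c}.
$$

Lemmas 3 and 4 prove the claim for $C$. Adding $m$ to both costs preserves it. ∎

## IV. Equal Capacities and a Free Root

For $c=1$, taking $k=0$ in (2) shows that TideTree is strictly $5.4$-competitive for $C$. For larger $c$, the optimum can serve $c$ different items for free, so the root faces a paging problem.

We use the following theorem of McGeoch and Sleator [4]. For cache size $c$, there is a randomized online paging algorithm whose expected number of faults on any fixed sequence is at most $H_c$ times the optimal number of page loads, plus a constant independent of the sequence. As usual, the algorithm loads only the requested page, and only on a fault.

**Theorem 2.** *For every $c\ge1$, there is a randomized local algorithm with capacity $c$ and fixed address routing that is $(3H_c+\frac{27}5)$-competitive for $C$.*

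*Proof.* Assume $n>c$, since otherwise all items fit in the root.

*The algorithm.* The root is the cache of the paging algorithm and initially holds $v_1,\dots,v_c$. Each of the two subtrees of the root runs a copy of TideTree on the items whose addresses lead into it, using the global request times and initial stamps.

An item held by the root leaves a placeholder in its copy. The placeholder occupies a slot and is stamped and moved exactly as the item would be, also on requests served at the root. This bookkeeping moves no item and has no cost in the model.

For each request, draw an independent uniform $\xi\in[0,1]$. The coin of TideTree is heads if $\xi\le\frac25$. If $\xi\le\frac14$, the request is also passed to the paging algorithm. On a fault, the requested item moves to the root and the evicted item moves down to its placeholder.

*The cost.* Measure $\ell_t$ and $\ell'_t$ inside the relevant copy. Conditioned on the first address bits, Lemma 3 applies to each copy, with $\Lambda_t$ replaced by

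$$
\Lambda'_t=\min_{j\ge1}\big(j-1+\lfloor N_{t,j}/c\rfloor\big).
$$

The sum of the actual levels is at most $n-c$ plus the sum of the levels inside the copies. Equality holds initially, because $v_1,\dots,v_c$ have level 0 in their copies. Hence the expected number of downward moves is again at most the expected number of upward moves.

Let $M$ count the requests not found at the root, and let $G$ count the faults. The decision to pass on a request is independent of the past, so $E[M]=4E[G]$. The access cost is at most $M+\sum_t\ell_t$. A fault implies heads and thus $\ell'_t=0$, so there are at most $G+\sum_t(\ell_t-\ell'_t)$ upward moves. Therefore

$$
E[C_{ALG}]\le6E[G]+\frac95\sum_tE[\Lambda'_t]. \tag{8}
$$

*The root.* An offline paging algorithm can keep the root items of $OPT$ in its cache with $U_0$ loads. It needs at most two more loads for each passed request that $OPT$ serves below the root. Its expected number of loads is at most $U_0+A_0/2\le C_0/2$. Hence $6E[G]\le3H_cC_{OPT}+a$, with $a$ independent of $\sigma$.

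*The subtrees.* We claim that $E[\Lambda'_t]\le F_1(t)$. If $h=h_t\ge1$, the choice $j=h$ and (7) give

$$
E[\Lambda'_t]\le h-1+\frac{K_h-1+E[X_t]}{c\,2^h}\le F_1(t).
$$

If $h_t=0$, take $j=1$ and condition on $Z_t$. Write $x=X_t$. Then $N_{t,1}$ is stochastically dominated by $B\sim\mathrm{Bin}(c-1+x,\frac12)$, so it suffices to show $E\lfloor B/c\rfloor\le x/c$.

For $x\ge c-1$, this follows from $E[B]\le x$. For $x<c-1$, we have $B<2c$, so $E\lfloor B/c\rfloor=\Pr[B\ge c]$. This event consists of the $x$ largest of the $c+x$ possible values of $B$. The distribution is symmetric and unimodal, so these values and their mirror images are the $2x$ least likely ones. Thus $\Pr[B\ge c]\le x/(c+x)\le x/c$.

Lemma 4 now gives $\sum_tE[\Lambda'_t]\le3C_{OPT}$, and (8) completes the proof. ∎

## V. Lower Bounds

The first two bounds apply to all online algorithms, whether or not they route locally.

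**Theorem 3.**

*(a) Fix $b\ge c\ge1$, a positive $\rho<\frac95$, and a function $\beta(n)=o(\log n)$. For all sufficiently large $n$, no randomized online algorithm with capacity $b$ satisfies*

$$
E[C_{ALG}]\le\rho\,C_{OPT}+\beta(n)\,m+a
$$

*for all $\sigma$, with $a$ independent of $\sigma$.*

*(b) If $b=c$ and $n>c$, no randomized online algorithm has ratio below $\frac32H_c$ for $C$.*

Part (a) excludes every ratio below $\frac95$ for both $C$ and $C^+$. Since $C_{OPT}\le m\log n$, it also shows that the leading constant in (3) is optimal.

*Proof.* We use random sequences, so we may fix the random bits of the online algorithm. At any cut, upward crossings outnumber downward crossings by at most $n$. Up to an additive $n$ per cut, we may therefore charge the algorithm 1 for each request served below the cut and 2 for each upward crossing.

(a) The sequence consists of independent blocks. A block picks a uniformly random item. It requests the item once with probability $\frac13$ and four times with probability $\frac23$. The expected block length is 3.

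Suppose the item is below a given cut at the first request of its block. This request is charged 1. If the algorithm then moves the item above the cut, it is charged 2 more. Otherwise, with probability $\frac23$ the block continues, and the algorithm is charged at least 3 more: either three accesses, or one access and an upward crossing. In both cases the expected charge is at least 3.

Let $L'=\lfloor\log(n/b)\rfloor$. The chosen item is above cut $h$ with probability at most $2^{h+1-L'}$. Summing over $h<L'$, the expected charge per block is at least $3(L'-2)$.

An offline algorithm first moves all items to level $L=\lceil\log(n/c)\rceil$. It serves a short block in place, at cost $L$. For a long block it brings the item to the root beforehand and returns it afterwards, at cost $2L$. Its expected cost per block is $\frac53L$.

As the number of blocks grows, the assumed guarantee implies $3(L'-2)\le\frac53\rho L+3\beta(n)$. Since $L-L'$ is bounded, this fails for large $n$.

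(b) We adapt the paging lower bound of Fiat et al. [5]. Each block picks one of $c+1$ fixed items uniformly and requests it three times. With probability at least $1/(c+1)$, the item is outside the root when the block begins. The block is then charged at least 3 at cut 0.

Split the blocks greedily into maximal phases containing at most $c$ distinct items. The phase lengths are independent and identically distributed, with mean $\sum_{i=1}^c(c+1)/i=(c+1)H_c$.

An offline algorithm keeps the items of the current phase at the root and the remaining one of the $c+1$ in a child. It pays 2 per phase. By the elementary renewal theorem, its expected cost per block tends to $2/((c+1)H_c)$. The online charge per block is at least $3/(c+1)$, which proves the claim. ∎

We turn to deterministic algorithms. With fixed addresses, an adversary can request items whose paths share a long prefix. The next theorem shows that adaptive routing tables of small size do not remove this obstacle.

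**Theorem 4.** *Fix $b\ge c\ge1$. Every deterministic local algorithm with capacity $b$ and $r$-bit tables has ratio*

$$
\Omega\big(\log n/\log(r+\log n)\big)
$$

*for both $C$ and $C^+$. For $C^+$, ratio $O(\log n/\log\log n)$ is attainable deterministically with $r=0$.*

*Proof.* For the lower bound, we may assume that $n$ is large and $r\le\sqrt n$. Put $d=\lfloor\frac14\log n\rfloor$ and $q=2d(r+b+1)$. The adversary works in phases.

At the start of a phase, fewer than $b2^d$ items have level less than $d$. So the subtree of some node $z$ of depth $d$ stores a set $Y$ with

$$
|Y|\ge n/2^d-b\ge16qd^2.
$$

The tables of the $d$ proper ancestors of $z$ have at most $2^{rd}$ joint settings. For a setting $\omega$, let $Y_\omega\subseteq Y$ be the items whose paths avoid $z$. Call $\omega$ *mild* if $|Y_\omega|\le|Y|/16$. The current setting is mild, since its set $Y_\omega$ is empty.

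For a uniformly random $q$-subset $Q\subseteq Y$ and a fixed mild $\omega$,

$$
\Pr\big[|Q\cap Y_\omega|\ge q/2\big]\le\binom q{q/2}16^{-q/2}\le2^{-q}.
$$

Since $q>rd$, some $Q$ satisfies $|Q\cap Y_\omega|<q/2$ for all mild $\omega$. Fix such a set.

While the setting is mild, more than $q/2>bd$ items of $Q$ have paths through $z$. At most $bd$ of them are stored in proper ancestors of $z$, so one has level at least $d$. The adversary requests that item.

The phase ends after $qd$ requests, or earlier if a reconfiguration leaves a setting that is not mild. In the latter case, more than $|Y|/16\ge qd^2$ items have left the subtree of $z$. Either way, the algorithm pays at least $qd^2$ in the phase.

An offline algorithm keeps its levels filled from the top. Before each phase it exchanges the items of $Q$ into the topmost $q$ slots, at cost $O(q\log n)$. It then pays $O(\log q)$ per request under either convention, for a total of $O(qd\log q)$ per phase. Repeating phases gives the ratio $\Omega(d/\log q)$, as claimed.

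For the upper bound, let $L=\lceil\log n\rceil$. Run TideTree with all coins set to heads and with fixed addresses whose first $L$ bits are distinct. Let $w_t$ be the number of items whose stamp exceeds that of $\sigma_t$ just before request $t$. By Lemma 1, all levels are at most $L$ and $\ell_t\le w_t$. The cost is therefore at most $3\sum_t\min(w_t,L)+nL$.

To bound $w_t$, compare with the randomized run on the same sequence. Each of the $w_t$ items has $\mathrm{last}(u)>t'$ and so belongs to $Z_t$ with probability at least $\frac25$. Hence $1+w_t\le\frac52(K_{h_t}+E[X_t])$. Using $K_{h_t}\le c2^{h_t+1}$ and $\log(1+y)\le2y$ for $y\ge0$, we get

$$
\log(1+w_t)\le F_1(t)+\log(5c).
$$

Lemma 4 gives $\sum_t\log(1+w_t)=O(C^+_{OPT})$. The claim follows from $\min(w,L)\le L\log(1+w)/\log(1+L)$. ∎

## VI. Additional Related Work

The closest work is SeedTree [1], from which we take the model and the use of random addresses. Storing an item along the path of its hash value goes back to digital search trees [6].

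Avin, Mondal and Schmid [2] gave the first constant-competitive self-adjusting complete trees and proved a working-set lower bound on the optimum. Lemma 4 is a bound of that kind for windows reaching two requests back, with a leading coefficient arbitrarily close to one. Avin et al. [3] improved the ratios to 12 for a deterministic algorithm and 16 for a randomized one. Those algorithms rely on a global map and swap adjacent items at unit cost in a tree without free slots, so their ratios refer to a different cost model. Table I summarizes the results.

| Algorithm | Operation | Local | Root | Ratio |
|---|---|---|---|---|
| Random-Push [2], [3] | swap | no | charged | 16 |
| Rotor-Push [3] | swap | no | charged | 12 |
| SeedTree [1] | item move | yes | see §I | 43, as stated |
| TideTree, $b=c$ | item move | yes | charged | $3.7$ |
| TideTree with paging, $b=c$ | item move | yes | free | $3H_c+5.4$ |
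| TideTree, $b\ge2c$ | item move | yes | either | $\frac95(1+4c/b)$ |

*Table I. Competitive ratios, each against the optimum of its own model.*

Our stamp rule mixes LRU with the LRU-2 rule of O'Neil, O'Neil and Weikum [7]. Randomizing between moving to the front and a more cautious timestamp rule is the idea of Albers's TIMESTAMP$(p)$ algorithms for list update [8]. The choice at a single cut in Theorem 3(a) is a rent-or-buy problem of the type studied by Karlin et al. [9]. Treating each cut as a separate cache is familiar from hierarchical memory [10]. Paging in which a request may be served without loading its page was studied by Blum, Burch and Kalai [11].

## VII. Conclusion and Future Work

Local routing is compatible with the best possible leading constant, $\frac95$, for self-adjusting trees with item moves. Two timestamps per item and one mark per node suffice to attain it. With single-path routing and polylogarithmic tables, a constant ratio requires randomization.

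We have not determined the exact worst-case ratio at equal capacities. It lies between $1.8$ and $3.7$ with a charged root, and between $\frac32H_c$ and $3H_c+5.4$ with a free root. Theorem 4 also leaves open what deterministic algorithms can achieve if a search may backtrack.
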